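\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\Om}{\Omega}
\newcommand{\m}{\boldsymbol{m}}
\newcommand{\bL}{\boldsymbol{L}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{On the exact critical value for the convergence of discrete unbalanced optimal transport models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the Beckmann formulation of unbalanced optimal transport (UOT), with an $\ell_p$ flux cost and source penalty $\alpha$, has the same solutions as optimal transport (OT). For the standard finite difference scheme on $[0,L]^d$, Xiong, Li, Zhu and Zhang proved that $\alpha>dL/2$ suffices. We show that for $1<p<\infty$ the critical value at mesh size $h$ is
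\[
\frac{d^{1/p}}2\Big(L+\frac{(p-1)(d-1)}{2d}\,h\log\frac Lh+O(h)\Big),
\]
where the constant in $O(h)$ depends only on $p$. On all two-dimensional meshes, and on all fine meshes in any dimension, the critical value is given exactly by an explicit recursion. We also find the best constant $C$ in a bound $Cd^{1/p}L$ valid for all meshes and dimensions: it is $p/2$. Finally, for two point masses in general position, the coefficient of $h\log(1/h)$ is identified as the nuclear norm of an explicit matrix. This determines the critical value on fine meshes of rectangular domains.
\end{abstract}

\section{Introduction}
Optimal transport (OT), which goes back to Monge and Kantorovich, compares two distributions through the cost of moving one onto the other; see \cite{San} for an account of the theory. Unbalanced optimal transport (UOT) also allows mass to be created or destroyed at a price \cite{CPSV,PR,SW}, and it is used in imaging for that reason \cite{LLSV}. When the masses agree and the price is high, one expects to recover OT. This paper determines how high the price must be.

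We first recall the two models. Let $\rho_0,\rho_1$ be probability measures on a domain $\Om\subset\R^d$ and put $\rho=\rho_0-\rho_1$. The Beckmann formulation of OT \cite{Beck} and its unbalanced version are
\begin{align}
W(\rho)&=\min\Big\{\int|\m|_p:\ \dv\m=\rho\Big\},\label{ot}\\
W^\alpha(\rho)&=\min\Big\{\int|\m|_p+\alpha\int|\eta|:\ \dv\m=\rho+\eta\Big\},\label{uot}
\end{align}
both with no flux through $\partial\Om$. Here $|\cdot|_p$ is the $\ell_p$ norm and $\alpha>0$. On a cube $[0,L]^d$ they are commonly solved with the forward difference scheme of \cite{LROYG}, of mesh size $h=L/N$.

Xiong, Li, Zhu and Zhang \cite[Theorem 3.1]{XLZZ} proved that, as $\alpha\to\infty$, minimizers of \eqref{uot} converge along subsequences to minimizers of \eqref{ot}. For the scheme they proved finite convergence: the source vanishes once $\alpha>dL/2$, whatever $h$ and $p$ are \cite[Theorem 4.1]{XLZZ}. They note that this condition is only sufficient. We are not aware of a smaller bound for this scheme in the literature.

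For transport on a metric space it is known that a penalty of half the diameter is enough; see \cite[proof of Lemma 2.1]{LLSV} and \cite[Lemma 2.1, Theorem 2.2]{HKM}. This gives $d^{1/p}L/2$ on the continuous cube, and the sharp value $dL/2$ for the scheme when $p=1$. It does not give the value for the scheme when $p>1$. The discrete cost then couples the $d$ forward edges at each node, so a flux can lower its cost by spreading out, and the cost between two nodes is not the length of a shortest path. The spreading, and its dependence on the direction, were observed numerically in \cite[Section 5.1]{SW}. A related anisotropy of the discrete total variation is analyzed in \cite{CC}.

Our aim is to compute the critical value $\alpha_h^*$ of the scheme, that is, the least number such that UOT reduces to OT for all data whenever $\alpha>\alpha_h^*$. Between two nodes that are ordered coordinatewise, the cost turns out to solve the upwind eikonal scheme of \cite{RT,Tsi}. The order $h\log(1/h)$ of the error of that scheme for a point source is known in the Euclidean case \cite{Zhao,Mir}. We need its exact coefficient. We also need to treat unordered pairs of nodes, which the upwind scheme does not describe.

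The contributions are the following. First, we prove
\[
\Big|\alpha_h^*-\frac{d^{1/p}}2\Big(L+\frac{(p-1)(d-1)}{2d}\,h\log N\Big)\Big|\le C_p\,d^{1/p}h
\]
for all $d$ and $N$, and we give an exact formula for $\alpha_h^*$ when $d=2$ or $N$ is large (Theorem \ref{main}). Second, we obtain an explicit upper bound which, for each $N$, is attained asymptotically as $d\to\infty$. In the Euclidean case it shows that $\alpha>\sqrt d\,L$ suffices on every mesh, so the linear growth in $d$ can be replaced by a square root. Third, we compute the logarithmic correction for two point masses in any direction with nonzero components (Theorem \ref{dipole}), and deduce the critical value of rectangular domains (Theorem \ref{box}).

Section \ref{sec:back} introduces the lattice distance behind the scheme and collects some elementary results, whose proofs are in Appendix \ref{app}. Section \ref{sec:cont} records the continuous threshold for comparison. Section \ref{sec:disc} contains the main theorems and their proofs, and Section \ref{sec:ex} evaluates them in the plane.

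\section{Background on discrete Lipschitz functions}\label{sec:back}
Throughout, $d\ge2$, $1<p<\infty$ and $1/p+1/q=1$. The symbol $C_p$ denotes a constant that depends only on $p$ and may change from line to line.

\subsection{Notations and definitions}
A \emph{box} is a product $G\subset\Z^d$ of finite nonempty integer intervals. We write $\one=(1,\dots,1)$, and we understand $\le$, maxima, minima and positive parts of vectors coordinatewise. For $\varphi:G\to\R$ let
\[
\nabla_i\varphi(x)=\begin{cases}\varphi(x+e_i)-\varphi(x),&x+e_i\in G,\\0,&\text{otherwise},\end{cases}
\]
and let the discrete divergence be minus the transpose of $\nabla$. The ordinary gradient of a function on $\R^d$ is denoted by $\partial$.

\begin{definition}
Let $\cL(G)$ be the set of $\varphi$ with $|\nabla\varphi(x)|_q\le1$ for all $x\in G$. The lattice distance is
\[
D(x,y)=\max\{\varphi(y)-\varphi(x):\varphi\in\cL(G)\}.
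\]
\end{definition}

Two recursions will be used. The function $T$ on $\Z^d_{\ge0}$ is defined by
\begin{equation}\label{T}
T(0)=0,\qquad\sum_{i:\,z_i>0}\big(T(z)-T(z-e_i)\big)_+^q=1\quad(z\ne0),
\end{equation}
and the sequence $(a_k)$ is defined by
\begin{equation}\label{a}
a_0=0,\qquad a_k^p-p\,a_k^{p-1}=a_{k-1}^p,\quad a_k\ge p\quad(k\ge1).
\end{equation}
Each step has exactly one solution, and $a_1=p$.

\subsection{Useful results}
The first lemma relates $D$ to $T$. For $p=2$, formula \eqref{dp} is the familiar control form of the upwind scheme \cite{Tsi}.

\begin{lemma}\label{basic}
\begin{enumerate}[(i)]
\item $D$ is a metric. It depends only on $y-x$, and not on the box containing $x$ and $y$. Moreover $|y-x|_p\le D(x,y)\le|y-x|_1$.
\item $T$ is nondecreasing in each coordinate, and for $z\neq0$
\begin{equation}\label{dp}
T(z)=\min_\pi\Big(|\pi|_p+\sum_i\pi_iT(z-e_i)\Big),
\end{equation}
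where $\pi$ ranges over the probability vectors supported on $\{i:z_i>0\}$.
\item If $x\le y$, then $D(x,y)=T(y-x)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{ak}
For $0\le s\le1$ one has $1-(1-s)^{1/p}\le\frac sp(1+(p-1)s)$. For $k\ge1$,
\[
k+p-1\le a_k\le pk,\qquad\Big|a_k-k-\frac{p-1}2\log k\Big|\le C_p.
\]
\end{lemma}

The last lemma is a consequence of the inequalities of Hoeffding and Rosenthal.

\begin{lemma}\label{moment}
Let $s\ge1$. Draw $n\ge1$ cards without replacement from a deck in which the fraction of marked cards is at most $1/s$. Let $X$ be the number of marked cards drawn and put $\mu=n/s$. Then $\E(X/\mu)^p\le1+\epsilon_n$, where
\[
\epsilon_n=\begin{cases}C_p\,\mu^{1-p},&\mu\le1,\\[2pt]
\frac{p(p-1)}2\big(1-\frac1s\big)\mu^{-1}+C_p\,\mu^{-3/2},&\mu>1.\end{cases}
\]
\end{lemma}

\section{Finite convergence from UOT to OT}\label{sec:cont}
Let $\Om$ be a bounded connected domain which is smooth or convex. In \eqref{ot} and \eqref{uot} all measures live on $\bar\Om$, and $\dv\m=\zeta$ means $-\int\partial\varphi\cdot\dif\m=\int\varphi\dif\zeta$ for every $\varphi\in C^1(\bar\Om)$. Let $\Delta$ be the diameter of $\bar\Om$ for the $\ell_p$ length of curves in $\bar\Om$. The next statement turns the subsequential convergence of \cite[Theorem 3.1]{XLZZ} into finite convergence. It is the flux form of the half-diameter principle of \cite{LLSV,HKM}, and we do not claim it as new.

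\begin{proposition}\label{cont}
If $\alpha>\Delta/2$, the minimizers of \eqref{uot} are exactly the pairs $(\m,0)$ with $\m$ a minimizer of \eqref{ot}. If $\Om$ is convex, the constant $\Delta/2$ cannot be lowered.
\end{proposition}

\begin{proof}
Let $(\m,\eta)$ be feasible. Testing with $\varphi=1$ shows that $\eta_+$ and $\eta_-$ both have mass $\frac12\int|\eta|$. Approximate them weakly by finitely supported measures of the same mass, couple the approximations, and send the mass along shortest curves. A weak limit of the resulting fluxes satisfies $\dv\m'=-\eta$ and $\int|\m'|_p\le\frac\Delta2\int|\eta|$. As $\m+\m'$ is feasible for \eqref{ot},
\[
\int|\m|_p+\alpha\int|\eta|\ge W(\rho)+\Big(\alpha-\frac\Delta2\Big)\int|\eta|.
\]
Together with $W^\alpha\le W$, this proves the first claim. If $\Om$ is convex, take $\rho=\delta_y-\delta_x$ with $|y-x|_p=\Delta$. A linear test function gives $W(\rho)\ge\Delta$, while $\m=0$ gives $W^\alpha(\rho)\le2\alpha$.
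\end{proof}

\section{The critical value in the discrete setting}\label{sec:disc}
We first reduce the question to the diameter of $D$. We then compute this diameter for cubes, and finally turn to point masses and rectangular domains.

\subsection{Discretized problems}
Let the mesh be $hG$ for a box $G$. For $\Om=[0,L]^d$ we have $G=\{0,\dots,N\}^d$ and $h=L/N$. Let $\rho$ be the difference of two probability vectors on $G$. The discrete UOT problem is
\begin{equation}\label{duot}
W_h^\alpha(\rho)=\min\Big\{h\sum_{x\in G}|\m(x)|_p+\alpha\sum_{x\in G}|\eta(x)|:\ \dv\m=\rho+\eta\Big\},
\end{equation}
where $m_i(x)=0$ if $x+e_i\notin G$. The discrete OT problem, with value $W_h(\rho)$, is obtained by imposing $\eta=0$. These are the problems of \cite[Section 4.1]{XLZZ}, with the densities multiplied by $h^d$ and the flux by $h^{d-1}$. Finite-dimensional convex duality gives
\begin{equation}\label{dual}
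W_h(\rho)=\max_{\varphi\in\cL(G)}h\sum\varphi\rho,\qquad
W_h^\alpha(\rho)=\max_{\varphi\in\cL(G),\ h|\varphi|\le\alpha}h\sum\varphi\rho.
\end{equation}
Call the maximizers of the first problem \emph{potentials}, and set
\[
\alpha_h(\rho)=\frac h2\min\{\max\varphi-\min\varphi:\ \varphi\text{ is a potential}\},\qquad
\alpha_h^*=\sup_\rho\alpha_h(\rho).
\]
The standard exact penalty argument shows that these are the critical values.

\begin{proposition}\label{crit}
If $\alpha>\alpha_h(\rho)$, the minimizers of \eqref{duot} are exactly the pairs $(\m,0)$ with $\m$ a discrete OT minimizer. If $\alpha<\alpha_h(\rho)$, every minimizer has $\eta\ne0$. For $\rho\neq0$,
\begin{equation}\label{supp}
\alpha_h(\rho)\le\frac h2\max\{D(x,y):\rho(x)<0<\rho(y)\},
\end{equation}
with equality for $\rho=\delta_y-\delta_x$. Consequently
\begin{equation}\label{diam}
\alpha_h^*=\frac h2\max_{x,y\in G}D(x,y),\qquad
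\sup_\rho\big(W_h(\rho)-W_h^\alpha(\rho)\big)=2(\alpha_h^*-\alpha)_+ .
\end{equation}
\end{proposition}

\begin{proof}
After adding a constant, there is a potential with $h|\varphi|\le\alpha_h(\rho)$. For any feasible $(\m,\eta)$,
\[
W_h(\rho)=-h\sum\nabla\varphi\cdot\m-h\sum\varphi\eta\le h\sum|\m|_p+\alpha_h(\rho)\sum|\eta|,
\]
which gives the first claim. If some minimizer has $\eta=0$, then $W_h^\alpha(\rho)=W_h(\rho)$. A maximizer of the second problem in \eqref{dual} is then a potential, so $\alpha\ge\alpha_h(\rho)$.

Given a potential $\varphi$, let $l=\min_{\{\rho<0\}}\varphi$ and $u=\max_{\{\rho>0\}}\varphi$. Since $W_h(\rho)\ge0$, we have $l\le u$. Truncating $\varphi$ to $[l,u]$ keeps it in $\cL(G)$ and does not decrease $\sum\varphi\rho$. This proves \eqref{supp}. For $\rho=\delta_y-\delta_x$, every potential has $\varphi(y)-\varphi(x)=D(x,y)$, so equality holds. The first identity in \eqref{diam} follows.

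For $\alpha\ge\alpha_h^*$ the two values in \eqref{dual} agree. For $\alpha<\alpha_h^*$, scaling a potential gives $W_h^\alpha\ge(\alpha/\alpha_h^*)W_h$. Since $W_h\le2\alpha_h^*$, the gap is at most $2(\alpha_h^*-\alpha)$. Two point masses at maximal distance attain it, because $W_h^\alpha\le2\alpha$.
\end{proof}

\subsection{The critical value on a cube}
The main result is the following.

\begin{theorem}\label{main}
Let $\Om=[0,L]^d$ and $h=L/N$. There is a constant $C_p$ such that the following hold for all $d\ge2$ and $N\ge1$.
\begin{enumerate}[(i)]
\item
$\displaystyle\Big|\alpha_h^*-\frac{d^{1/p}}2\Big(L+\frac{(p-1)(d-1)}{2d}\,h\log N\Big)\Big|\le C_p\,d^{1/p}h.$
\item If $d=2$, or if $\log N\ge C_pd^2$, then $\alpha_h^*=\frac h2\,T(N\one)$.
\item $\alpha_h^*\le\frac12d^{1/p}ha_N\le\frac p2d^{1/p}L$. For each fixed $N$, $d^{-1/p}\alpha_h^*\to\frac12ha_N$ as $d\to\infty$. In particular, $p/2$ is the best constant valid for all $d$ and $N$.
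\item As a function of $N$, $\alpha_h^*$ is largest at $N=1$, and it is always less than $dL/2$. For $d=2,3$ its largest value is $\frac L2\sum_{k=1}^dk^{-1/q}$.
\end{enumerate}
\end{theorem}

The proof rests on three estimates for $D$. The two upper bounds come from random motions from $x$ to $y$ in which the decreasing coordinates are run backward in time. In this way all $d$ differences are evaluated at one node, and H\"older's inequality can be applied to them jointly.

\begin{lemma}\label{death}
For all $x,y$ and $z=y-x$, one has $D(x,y)\le\big(\sum_ia_{|z_i|}^p\big)^{1/p}$.
\end{lemma}

\begin{proof}
Let $K^1,\dots,K^d$ be independent Markov processes on the time interval $[0,1)$. The process $K^i$ starts at $|z_i|$ and jumps from $k$ to $k-1$ at rate $a_k/(1-t)$. By \eqref{a},
\[
\frac{\mathrm d}{\mathrm dt}\E\,a_{K^i_t}^p=-\frac p{1-t}\,\E\,a_{K^i_t}^p,
\qquad\text{so}\qquad\E\,a_{K^i_t}^p=(1-t)^pa_{|z_i|}^p .
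\]
In particular $K^i_t\to0$ in probability as $t\to1$. With $u=\max(x,y)$, define for $0<t<1$
\[
\big(X_i(t),v_i(t)\big)=\begin{cases}\big(u_i-K^i_t,\ a_{K^i_t}/(1-t)\big),&z_i\ge0,\\[2pt]
\big(u_i-K^i_{1-t},\ -a_{K^i_{1-t}}/t\big),&z_i<0.\end{cases}
\]
Then $X(t)$ tends in probability to $x$ as $t\to0$ and to $y$ as $t\to1$. Also $\E|v_i|^p=a_{|z_i|}^p$. In both cases the forward equation reads $\frac{\mathrm d}{\mathrm dt}\E g(X_i)=\E[v_i\,(g(X_i+1)-g(X_i))]$. The law of $X(t)$ is a product, so for $\varphi\in\cL(G)$
\[
\frac{\mathrm d}{\mathrm dt}\E\varphi(X(t))=\E\big[v\cdot\nabla\varphi(X)\big]\le\E|v|_p\le\Big(\sum_ia_{|z_i|}^p\Big)^{1/p}.
\]
Integrating over $(0,1)$ proves the lemma.
\end{proof}

The next bound has a logarithmic term which depends on the signs of $y-x$.

\begin{lemma}\label{shuffle}
Let $x,y\in\{0,\dots,N\}^d$ and $z=y-x$. Put $A=\{i:z_i\ge0\}$, $B=\{i:z_i<0\}$ and $s=\max(|A|,|B|)$. Then
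\[
D(x,y)\le d^{1/p}\Big(N+\frac{p-1}2\Big(1-\frac1s\Big)\log N+C_p\Big).
\]
\end{lemma}

\begin{proof}
Form two decks of $R=sN$ cards each. The first has $|z_i|$ cards labelled $i$ for each $i\in A$, and the second has $|z_i|$ cards labelled $i$ for each $i\in B$. All other cards are blank. Shuffle the decks uniformly and independently. Let $X_k,Y_k\in\Z^d$ count the labels among the first $k$ cards of the two decks, and let $nP_n$, $nQ_n$ count the labels among their last $n$ cards.

For $\varphi\in\cL(G)$ put $w_{k,l}=\min(x,y)+X_k+Y_l$ and $F(k,l)=\E\varphi(w_{k,l})$. Then $F(R,0)=\varphi(y)$ and $F(0,R)=\varphi(x)$. Conditioning on the cards already drawn gives, for $k,l<R$,
\[
F(k+1,l)-F(k,l)=\E[P_{R-k}\cdot\nabla\varphi(w_{k,l})],\qquad
F(k,l+1)-F(k,l)=\E[Q_{R-l}\cdot\nabla\varphi(w_{k,l})].
\]
Subtract the two identities and sum over $k+l=R-1$. The sum telescopes, and H\"older's inequality yields
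\[
\varphi(y)-\varphi(x)\le\sum_{n=1}^R\E|P_n-Q_{R+1-n}|_p .
\]
The vectors $P_n$ and $Q_{R+1-n}$ have disjoint supports. Let $\beta=|A|/d$ and $g(u)=(1+u)^{1/p}-1$. By Jensen's inequality, Lemma \ref{moment} and the subadditivity of $g$,
\begin{align*}
D(x,y)&\le\frac{d^{1/p}}s\sum_{n=1}^R\big(1+\beta\epsilon_n+(1-\beta)\epsilon_{R+1-n}\big)^{1/p}\\
&\le d^{1/p}\Big(N+\frac1s\sum_{n=1}^R\big[g(\beta\epsilon_n)+g((1-\beta)\epsilon_n)\big]\Big).
\end{align*}
For $n\le s$ the bracket is at most $2\epsilon_n^{1/p}\le C_p(s/n)^{1/q}$, and $\frac1s\sum_{n\le s}(s/n)^{1/q}\le p$. For $n>s$ it is at most $\epsilon_n/p$. Since $\sum_{n=s+1}^{sN}1/n\le\log N$ and $\frac1s\sum_{n>s}(s/n)^{3/2}\le2$, the lemma follows.
\end{proof}

On the main diagonal this bound is exact up to the constant. To see this we follow the optimal Markov chain of \eqref{dp}. Such chains are a known tool in error estimates for eikonal schemes \cite{AL}.

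\begin{lemma}\label{lower}
$\displaystyle T(N\one)\ge d^{1/p}\Big(N+\frac{p-1}2\Big(1-\frac1d\Big)\log N-C_p\Big).$
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to one coordinate.} Put $R=dN$ and $\kappa=p-1$. Define a chain $Z_R=N\one,Z_{R-1},\dots,Z_0=0$ as follows. Given $Z_n$, let $\pi^n$ be a minimizer in \eqref{dp} at $z=Z_n$, and let $Z_{n-1}=Z_n-e_i$ with probability $\pi^n_i$. Then $T(N\one)=\sum_{n=1}^R\E|\pi^n|_p$. Let $I$ be uniform on $\{1,\dots,d\}$ and independent of the chain, and set
\[
v_n=d\pi^n_I-1,\qquad x_n=dZ_{n,I}-n,\qquad\Phi(v)=\big((1+v)^p-pv\big)^{1/p}-1 .
\]
The average $\E_Iv_n$ over $I$ is zero. By concavity of $u\mapsto u^{1/p}$,
\[
|\pi^n|_p=d^{-1/q}\big(\E_I[(1+v_n)^p-pv_n]\big)^{1/p}\ge d^{-1/q}\big(1+\E_I\Phi(v_n)\big).
\]
It therefore suffices to show that
\begin{equation}\label{goal}
\sum_{n=1}^R\E\Phi(v_n)\ge\frac{\kappa(d-1)}2\log N-C_pd .
\end{equation}

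We have $x_R=x_0=0$. Given $(I,Z_n)$, the variable $x_{n-1}$ takes values in $\{x_n+1-d,\,x_n+1\}$. Its conditional mean is $x_n-v_n$. With $\bar v_n=\min(|v_n|,1)$, its conditional variance is
\begin{equation}\label{var}
(1+v_n)(d-1-v_n)\ge(d-1)(1-2\bar v_n)_+ .
\end{equation}
Put $\mu_n=\E\bar v_n$. Since $\E v_n=0$ and $v_n\ge-1$, we have $\E|v_n|=2\E(v_n)_-\le2\mu_n$. Since $x_0=0$, we have $x_n=\E[\sum_{k\le n}v_k\mid I,Z_n]$. Hence
\begin{equation}\label{xn}
\E|x_n|\le2\sum_{k\le n}\mu_k .
\end{equation}

\emph{Step 2: a comparison function.} The function $\Phi$ is positive on $[-1,\infty)\setminus\{0\}$. It equals $\kappa v^2/2+O(|v|^3)$ near $0$, and $\Phi(v)/v\to1$ as $v\to\infty$. So there is $K=K(p)>0$ such that
\[
V(\tau,x)=\frac{\kappa x^2}{2(\tau+K|x|)}\qquad(\tau>0)
\]
satisfies $V(1,v)\le\Phi(v)$ for all $v\ge-1$. Direct computation gives, with $c=\kappa/(4(1+K)^2)$,
\begin{gather}
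V_{xx}=\frac{\kappa\tau^2}{(\tau+K|x|)^3}\ge\frac\kappa\tau\Big(1-\frac{3K|x|}\tau\Big)_+,\label{Vxx}\\
V(1,v)-V(1+t,v)\ge c\,t\min(|v|,1)^2\qquad(0\le t\le1).\label{gain}
\end{gather}
As $V(\tau,x)=\tau V(1,x/\tau)$ and $V(1,\cdot)$ is convex, $V$ is subadditive in $(\tau,x)$.

Let $t_n=\sqrt{d/(n+d)}$, $\tau_0=d+1$ and $\tau_n=\tau_{n-1}+1+t_n$. Then
\begin{equation}\label{tau}
n+d\le\tau_{n-1}\le(n+d)(1+2t_n).
\end{equation}
By subadditivity and \eqref{gain},
\[
V(\tau_n,x_n)\le V(\tau_{n-1},x_n-v_n)+\Phi(v_n)-c\,t_n\bar v_n^2 .
\]
By Taylor's formula, \eqref{var}, \eqref{Vxx} and the inequality $(1-a)_+(1-b)_+\ge1-a-b$ for $a,b\ge0$,
\[
\E[V(\tau_{n-1},x_{n-1})\mid I,Z_n]\ge V(\tau_{n-1},x_n-v_n)+\frac{\kappa(d-1)}{2\tau_{n-1}}\Big(1-2\bar v_n-\frac{3K(|x_n|+d)}{\tau_{n-1}}\Big).
\]

\emph{Step 3: summation.} Combine the last two inequalities, take expectations and sum over $n$. The terms $\E V(\tau_n,x_n)$ telescope to zero, so
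\[
\sum_{n=1}^R\E\Phi(v_n)\ge\sum_{n=1}^R\Big[c\,t_n\mu_n^2+\frac{\kappa(d-1)}{2\tau_{n-1}}\Big(1-2\mu_n-\frac{3K(\E|x_n|+d)}{\tau_{n-1}}\Big)\Big].
\]
From \eqref{tau} we get $1/\tau_{n-1}\ge(1-2t_n)/(n+d)$, $d/\tau_{n-1}\le t_n^2$ and $\sum_{n\ge k}d/\tau_{n-1}^2\le2t_k^2$. Inserting \eqref{xn} and exchanging the order of summation gives
\[
\sum_{n=1}^R\E\Phi(v_n)\ge\frac{\kappa(d-1)}2\sum_{n=1}^R\frac1{n+d}+\sum_{n=1}^R\big(c\,t_n\mu_n^2-C_pt_n^2\mu_n-C_pt_n^3\big).
\]
The first sum on the right is at least $\log N-1$. After completing the square, each term of the second is at least $-C_pt_n^3$, and $\sum_{n\ge1}t_n^3\le2d$. This proves \eqref{goal}.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{diam} we have to estimate $\max D$. By Lemma \ref{basic} it is at least $D(0,N\one)=T(N\one)$.

(i) Apply Lemma \ref{shuffle}, where $s\le d$, and Lemma \ref{lower}.

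(ii) If $x\le y$ or $y\le x$, then $D(x,y)\le T(N\one)$ by Lemma \ref{basic}. Otherwise $s\le d-1$ in Lemma \ref{shuffle}, and Lemma \ref{lower} gives
\[
T(N\one)-D(x,y)\ge d^{1/p}\Big(\frac{p-1}{2d(d-1)}\log N-C_p\Big).
\]
This is nonnegative when $\log N\ge C_pd^2$, with a larger $C_p$. For $d=2$ we use that two forward neighbours of a node $w$ satisfy
\begin{equation}\label{anti}
D(w+e_i,w+e_j)\le2^{1/p},
\end{equation}
by H\"older's inequality. An unordered pair is joined by at most $N$ steps, each of this kind or along an edge. Its distance is thus at most $2^{1/p}N=|N\one|_p\le T(N\one)$.

(iii) The inequalities follow from Lemmas \ref{death} and \ref{ak}. For the limit, put
\[
U(z)=\Big(\sum_ia_{z_i}^p\Big)^{1/p},\qquad b=p(p-1),\qquad F(u)=u-b\log(1+u/b).
\]
If $z_i>0$, then \eqref{a} gives $U(z-e_i)=U(z)(1-s_i)^{1/p}$, where $s_i=pa_{z_i}^{p-1}/U(z)^p\le\min(1,p/U(z))$. By Lemma \ref{ak},
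\[
0\le U(z)-U(z-e_i)\le\big(a_{z_i}/U(z)\big)^{p-1}\big(1+b/U(z)\big).
\]
The derivative $F'(u)=(1+b/u)^{-1}$ is positive and increasing, so
\[
0\le F(U(z))-F(U(z-e_i))\le\big(a_{z_i}/U(z)\big)^{p-1}.
\]
The right-hand sides form a unit vector of $\ell_q$. Hence $w\mapsto-F(U(N\one-w))$ belongs to $\cL(G)$, and $T(N\one)\ge F(d^{1/p}a_N)$. The limit follows because $F(u)/u\to1$ as $u\to\infty$. The case $N=1$ shows that $p/2$ is optimal.

(iv) Any two nodes are joined by $N$ steps from $\{-1,0,1\}^d$. So the diameter is at most $N$ times that of $\{0,1\}^d$, which is the first claim. By symmetry, \eqref{T} gives $T(\one)=\sum_{k\le d}k^{-1/q}$. By (ii), the diameter of $\{0,1\}^2$ is $1+2^{-1/q}<2$. The triangle inequality then shows that the diameter of $\{0,1\}^d$ is less than $d$.

For $d=3$, ordered pairs and pairs on a common face have distance at most $T(\one)$. Up to symmetry, the only other pair is $x=e_3$, $y=e_1+e_2$. For $\varphi\in\cL(G)$, H\"older's inequality and \eqref{anti} give
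\[
\varphi(y)-\varphi(x)=\frac12\sum_{i=1}^2\nabla_i\varphi(e_3)+\frac12\sum_{i=1}^2\big(\varphi(y)-\varphi(e_i+e_3)\big)\le2^{-1/q}+2^{1/p}.
\]
This is at most $T(\one)$, because $2^{1/p}=2\cdot2^{-1/q}\le1+3^{-1/q}$ by convexity.
\end{proof}

\begin{remark}
The threshold of the continuous cube is $d^{1/p}L/2$ by Proposition \ref{cont}. Theorem \ref{main} shows that every fixed $\alpha$ above it works for all data on all sufficiently fine meshes. At $\alpha=d^{1/p}L/2$ the two discrete problems differ, and by \eqref{diam} the largest gap between their values is $\frac12(p-1)(d-1)d^{-1/q}h\log N+O(h)$.
\end{remark}

\subsection{Two point masses and rectangular domains}
In this subsection $d$ is fixed. Let $|\theta|_p=1$ with all $\theta_i\ne0$. The gradient and the Hessian of $|\cdot|_p$ at $\theta$ are
\[
\nu=\big(\operatorname{sign}(\theta_i)|\theta_i|^{p-1}\big)_i,\qquad H=(p-1)\big(\diag(|\theta_i|^{p-2})-\nu\nu^\top\big).
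\]
Here $\nu\cdot\theta=|\nu|_q=1$, and $H$ is positive semidefinite with kernel $\R\theta$. With $\Theta=\diag(\theta)$, define
\[
\gamma(\theta)=\tfrac12\big\|H^{1/2}\Theta H^{1/2}\big\|_*,
\]
where the nuclear norm $\|\cdot\|_*$ is the sum of the absolute values of the eigenvalues. The matrix $\Theta$ is the numerical diffusion of the scheme for a flux in direction $\theta$. It is indefinite when the $\theta_i$ have different signs.

\begin{theorem}\label{dipole}
Consider a sequence of pairs $x,y\in\Z^d$ such that $r=|y-x|_p\to\infty$ and $(y-x)/r\to\bar\theta$, where all $\bar\theta_i\ne0$. Then
\[
\frac2h\,\alpha_h(\delta_y-\delta_x)=D(x,y)=r+\big(\gamma(\bar\theta)+o(1)\big)\log r .
\]
\end{theorem}

\begin{proof}
The first equality is part of Proposition \ref{crit}. By Lemma \ref{basic} we may take $x=0$ and let $G$ be the box spanned by $0$ and $y$. Put $\theta=y/r$. The constants below may depend on $p$, $d$ and $\bar\theta$, and they are uniform for $\theta$ near $\bar\theta$. Fix $0<\varepsilon<1$.

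\emph{Step 1: coordinates.} Let $u_1,\dots,u_{d-1}$ be an orthonormal basis of $\theta^\perp$ made of eigenvectors of $H^{1/2}\Theta H^{1/2}$, with eigenvalues $\lambda_j$. Put $b_j=H^{1/2}u_j$. Then
\[
H=\sum_jb_jb_j^\top,\qquad b_j\cdot\theta=0,\qquad b_j^\top\Theta b_k=\lambda_j\delta_{jk},\qquad\gamma(\theta)=\tfrac12\sum_j|\lambda_j|,
\]
and $b_1,\dots,b_{d-1},\nu$ is a basis of $\R^d$.

The norm $|\cdot|_q$ is smooth near $\nu$, and its gradient at $\nu$ is $\theta$. Let $H'$ be its Hessian there. The gradient of $|\cdot|_q$ composed with the gradient of $|\cdot|_p$ is the map $\xi\mapsto\xi/|\xi|_p$. Differentiating at $\theta$ gives $H'H=\mathrm{Id}-\theta\nu^\top$. Hence $HH'H=H$, and so $b_j^\top H'b_k=\delta_{jk}$. By homogeneity and Taylor's formula, for small $\sigma\in\R$ and $g\in\R^{d-1}$,
\begin{equation}\label{expand}
\Big|(1+\sigma)\nu+\sum_jg_jb_j\Big|_q\le1+\sigma+\tfrac12|g|^2+C_0(|\sigma|+|g|)|g|^2,
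\end{equation}
where $|g|$ is the Euclidean norm.

\emph{Step 2: lower bound.} We will choose a small $\omega>0$, then a large $C_1\ge1$, and then a large $M\ge2C_1$, all independent of $r$. Let $V(\tau,s)=\omega\sqrt{\omega^2\tau^2+s^2}-\omega^2\tau$ for $\tau>0$. Direct computation gives
\begin{equation}\label{Vprop}
\begin{gathered}
|V_s|\le\omega,\qquad-V_s^2\le V_\tau\le-\tfrac12V_s^2,\\
\tau V_{ss}=(1-V_s^2/\omega^2)^{3/2},\qquad\tau|V_{s\tau}|\le|V_s|,\qquad\tau|V_{\tau\tau}|\le V_s^2 .
\end{gathered}
\end{equation}
The third derivatives of $V$ are bounded by $C_\omega\tau^{-2}$. Define
\[
\big(\chi_j,\tau_j(t)\big)=\begin{cases}\big(1,\ (1+\varepsilon)(t+M)\big),&\lambda_j<0,\\ \big(-1,\ (1+\varepsilon)(r-t+M)\big),&\lambda_j\ge0,\end{cases}
\]
so that $\chi_j\lambda_j=-|\lambda_j|$ and $\chi_j\tau_j'=1+\varepsilon$. Put
\[
\Lambda(t)=\sum_j\frac{|\lambda_j|}{2\tau_j(t)},\qquad\delta(t)=\frac1{t+M}+\frac1{r-t+M}.
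\]
For $w\in G$ the number $t=\nu\cdot w$ lies in $[0,r]$, and there $C_1\delta\le1$. Our test function is
\[
\psi(w)=t+\sum_j\chi_jV\big(\tau_j(t),b_j\cdot w\big)+\int_0^t(\Lambda-C_1\delta^2),\qquad t=\nu\cdot w .
\]
Its gradient is $\partial\psi=(1+\sigma)\nu+\sum_jg_jb_j$, where
\[
g_j=\chi_jV_s(\tau_j,b_j\cdot w),\qquad\sigma=(1+\varepsilon)\sum_jV_\tau(\tau_j,b_j\cdot w)+\Lambda-C_1\delta^2 .
\]
By \eqref{Vprop}, $|\sigma|+|g|\le C(\omega+1/M)$. So for $\omega$ small and $M$ large, \eqref{expand} applies with $C_0(|\sigma|+|g|)\le\varepsilon/4$. It gives
\begin{equation}\label{grad}
|\partial\psi|_q\le1-\tfrac\varepsilon4|g|^2+\Lambda-C_1\delta^2 .
\end{equation}

Let $\xi_i=\psi(w+e_i)-\psi(w)-\partial_i\psi(w)$. Taylor's formula and \eqref{Vprop} yield
\[
\xi_i=\sum_j\frac{\chi_j\,b_{j,i}^2}{2\tau_j}+O(\delta|g|+\delta^2),\qquad\text{hence}\qquad\theta\cdot\xi=-\Lambda+O(\delta|g|+\delta^2).
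\]
The implied constants depend on $\omega$. They do not depend on $C_1$ or $M$, because $C_1\delta\le1$ and $|\delta'|\le\delta^2$. Moreover $\xi=O(\delta)$ and $\partial\psi-\nu=O(|g|+\delta)$. Therefore $|\partial\psi+\xi|_q=|\partial\psi|_q+\theta\cdot\xi+O(\delta|g|+\delta^2)$, and \eqref{grad} gives
\[
|\nabla\psi|_q\le|\partial\psi+\xi|_q\le1-\tfrac\varepsilon4|g|^2-C_1\delta^2+C_2(\delta|g|+\delta^2),
\]
with $C_2$ independent of $C_1$ and $M$. The right-hand side is at most $1$ once $C_1\ge C_2+C_2^2/\varepsilon$. Thus $\psi\in\cL(G)$. Since $b_j\cdot y=0$ and $V(\tau,0)=0$,
\[
D(0,y)\ge r+\int_0^r(\Lambda-C_1\delta^2)\ge r+\frac{\gamma(\theta)}{1+\varepsilon}\log r-C_\varepsilon .
\]

\emph{Step 3: a flux for the upper bound.} We spread the flux over a tube with the width of a Brownian bridge. Its excess cost will be a kinetic energy plus a Fisher information, as in the fluid form of the Schr\"odinger bridge problem \cite{CGP}.

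Let $f$ be a smooth even probability density such that $\{f>0\}$ is an open ball, and let $Y$ have density $f$. With a new large constant $M$, put
\[
\ell=\sqrt{t(r-t)/r},\qquad c=2\ell\ell'=1-2t/r,\qquad X_t=t\theta+\ell Y\qquad(M\le t\le r-M).
\]
Since $\ell^2\le\min(t,r-t)$, the point $X_t$ lies in the interior of the convex hull of $G$ when $M$ is large. Extend $\varphi\in\cL(G)$ multilinearly to each cell. Then, almost everywhere,
\[
\partial_i\varphi(X)=\sum_wK_i(X-w)\nabla_i\varphi(w),\qquad K_i(\xi)=1_{[0,1)}(\xi_i)\prod_{k\ne i}(1-|\xi_k|)_+ .
\]
The kernel $K_i$ is a probability density with mean $e_i/2$, and its integer translates sum to $1$. It follows that
\[
\frac{\mathrm d}{\mathrm dt}\E\varphi(X_t)=\sum_w\nabla\varphi(w)\cdot\m(w),\qquad
m_i(w)=\E\Big[K_i(X_t-w)\Big(\theta_i+\frac{cY_i}{2\ell}\Big)\Big],
\]
and that $\sum_w\m(w)=\theta$. With $\beta(\xi)=|\xi|_p-\nu\cdot\xi$ we obtain
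\begin{equation}\label{flux}
\frac{\mathrm d}{\mathrm dt}\E\varphi(X_t)\le\sum_w|\m(w)|_p=1+\sum_w\beta(\m(w)).
\end{equation}

Put $\zeta=(w-t\theta)/\ell$ and $J(\zeta)=cf(\zeta)\zeta+\Theta\,\partial f(\zeta)$. By Taylor's formula,
\[
\ell^d\m(w)=f(\zeta)\theta+\frac{J(\zeta)}{2\ell}+O(\ell^{-2}),
\]
and $\m(w)=0$ unless $\zeta$ is within $O(1/\ell)$ of the ball $\{f>0\}$. The function $\beta$ is nonnegative, Lipschitz and positively homogeneous of degree one, and $\beta(a\theta+\xi)\le C|\xi|^2/a$ for $a>0$. Since $f\ge0$ has bounded second derivatives, $|\partial f|^2\le Cf$, and so $|J|^2\le Cf$. Hence $\ell^2\beta(\ell^d\m(w))$ is bounded. On compact subsets of $\{f>0\}$ it equals $J^\top HJ/(8f)+o(1)$ as $\ell\to\infty$. The points $\zeta$ form a lattice of mesh $1/\ell$, so convergence of Riemann sums gives
\[
\ell^2\sum_w\beta(\m(w))=\tfrac18\mathcal I(c)+o(1),\qquad\mathcal I(c)=\E\big|H^{1/2}\big(cY+\Theta\,\partial\log f(Y)\big)\big|^2,
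\]
uniformly in $c\in[-1,1]$, in $\theta$ and in the position of the lattice. As $\ell^2\ge M/2$, the $o(1)$ term is below $\varepsilon$ when $M$ is large.

Now integrate \eqref{flux}, using that $\ell^{-2}=1/t+1/(r-t)$ and that $\mathcal I$ is a quadratic polynomial in $c$. The points $X_M$ and $X_{r-M}$ are at bounded distance from $0$ and $y$. Therefore
\begin{equation}\label{up}
D(0,y)\le r+\Big(\frac{\mathcal I(1)+\mathcal I(-1)}8+2\varepsilon\Big)\log r+C_{f,\varepsilon}.
\end{equation}

\emph{Step 4: choice of the profile.} We have
\[
\mathcal I(1)+\mathcal I(-1)=2\sum_j\E\Big[(b_j\cdot Y)^2+\big(b_j^\top\Theta\,\partial\log f(Y)\big)^2\Big].
\]
For fixed $f$ the left-hand side is continuous in $\theta$, so it suffices to evaluate it at $\theta=\bar\theta$. Consider first the centered Gaussian density $f_0$ under which the variables $b_j\cdot Y$ and $\nu\cdot Y$ are independent, with variances $|\lambda_j|+\varepsilon$ and $1/\varepsilon$. Then
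\[
b_j^\top\Theta\,\partial\log f_0(Y)=-\frac{\lambda_j}{|\lambda_j|+\varepsilon}\,b_j\cdot Y-\varepsilon\,(b_j^\top\Theta\nu)\,\nu\cdot Y,
\]
whose second moment is at most $|\lambda_j|+C\varepsilon$. For $f_0$ we thus have $\mathcal I(1)+\mathcal I(-1)\le8\gamma(\bar\theta)+C\varepsilon$.

Multiply $\sqrt{f_0}$ by a smooth radial cutoff that is positive exactly on a large ball, then square and normalize to obtain $f$. As the radius grows, the second moments converge and $\partial\sqrt f\to\partial\sqrt{f_0}$ in $L^2$. So the same bound holds for an admissible $f$, with $C+1$ in place of $C$. Insert it in \eqref{up}. Letting $r\to\infty$ and then $\varepsilon\to0$, here and in Step 2, completes the proof.
\end{proof}

For a rectangular domain with sides $L_i$, the sufficient condition in \cite[Remark 4.1]{XLZZ} is $\alpha>\frac d2\max_iL_i$. Theorem \ref{dipole} leads to the exact value.

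\begin{theorem}\label{box}
Let $\Om=\prod_i[0,L_i]$ with all $L_i>0$, and put $\bL=(L_i)_i$ and $\theta=\bL/|\bL|_p$. Let $h$ be such that all $N_i=L_i/h$ are integers. Then $\alpha_h^*\le\frac h2(\sum_ia_{N_i}^p)^{1/p}$. For all sufficiently small such $h$,
\[
\alpha_h^*=\frac h2\,T(\bL/h)=\frac{|\bL|_p}2+\Big(\frac{p-1}4\sum_i\theta_i^{p-1}(1-\theta_i^p)+o(1)\Big)h\log\frac1h .
\]
\end{theorem}

\begin{proof}
The first bound follows from Lemma \ref{death}. Since $\Theta$ is positive definite,
\[
\gamma(\theta)=\tfrac12\tr(H\Theta)=\frac{p-1}2\sum_i\theta_i^{p-1}(1-\theta_i^p),
\]
and Theorem \ref{dipole} gives the expansion of $T(\bL/h)$. By Lemma \ref{basic}, it remains to show that pairs at maximal distance are ordered when $h$ is small.

Suppose that unordered pairs $x,y$ have maximal distance along a sequence $h\to0$. By Lemmas \ref{death} and \ref{ak},
\[
|\bL|_p/h\le D(x,y)\le|y-x|_p+O(\log(1/h)).
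\]
So along a subsequence $h(y-x)\to S\bL$, where $S$ is a diagonal matrix of signs. Both $A=\{i:S_{ii}=1\}$ and its complement $B$ are nonempty. The Hessian of $|\cdot|_p$ at $S\theta$ is $SHS$. Therefore $2\gamma(S\theta)=\|Q_A-Q_B\|_*$, where
\[
Q_A=H^{1/2}\diag(\theta_i1_{i\in A})H^{1/2},\qquad Q_B=H^{1/2}\diag(\theta_i1_{i\in B})H^{1/2}
\]
are positive semidefinite. With $U=\operatorname{sign}(Q_A-Q_B)$,
\[
2\gamma(S\theta)=\tr(UQ_A)-\tr(UQ_B)\le\tr Q_A+\tr Q_B=2\gamma(\theta).
\]
Equality would force $Q_AU=Q_A$ and $UQ_B=-Q_B$, and hence $Q_AQ_B=0$. But
\[
\tr(Q_AQ_B)=\sum_{i\in A,\,j\in B}\theta_i\theta_jH_{ij}^2>0,
\]
because $H_{ij}=-(p-1)\nu_i\nu_j\neq0$ for $i\ne j$. Thus $\gamma(S\theta)<\gamma(\theta)$. Since $|y-x|_p\le|\bL|_p/h$, Theorem \ref{dipole} gives $D(x,y)<T(\bL/h)$ for small $h$ in the subsequence. This is a contradiction.
\end{proof}

\section{Numerical examples}\label{sec:ex}
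We evaluate the results for $d=p=2$ and $L=1$, where the condition of \cite{XLZZ} is $\alpha>1$.

\medskip\noindent\textbf{I. The unit square.} Theorem \ref{main}(ii) and the recursion \eqref{T} give the following values, rounded to three decimals.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$N$&1&2&3&4&$\to\infty$\\\hline
$\alpha_h^*$&0.854&0.813&0.793&0.780&0.707\\\hline
\end{tabular}
\end{center}
By Theorem \ref{main}(iv), the best mesh-independent condition is $\alpha>(2+\sqrt2)/4$. For $p=2$ and $k\ge2$ we have $a_k=1+(1+a_{k-1}^2)^{1/2}\le a_{k-1}+1+1/(2k)$, so $a_N\le N+1+\frac12\log N$. By Theorem \ref{main}(iii), $\alpha>0.718$ therefore suffices for all data when $N=256$.

\medskip\noindent\textbf{II. Two point masses.} Here $H$ is the orthogonal projection onto $\theta^\perp$, and
\[
\gamma(\theta)=\tfrac12|\theta_1\theta_2(\theta_1+\theta_2)| .
\]
The coefficient is $1/(2\sqrt2)$ along $(1,1)$ and $0$ along $(1,-1)$. The two diagonals of the square have the same threshold in the continuous problem, but their discrete thresholds differ by a term of order $h\log(1/h)$.

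\section{Conclusions}
For $1<p<\infty$, the sufficient bound $dL/2$ for the reduction of discrete UOT to OT has been replaced by the critical value itself. It exceeds the continuous threshold $d^{1/p}L/2$ by an explicit multiple of $h\log N$, up to an error $O(d^{1/p}h)$. It equals $\frac h2T(N\one)$ in the plane and on fine meshes. For $d\ge3$ and coarse meshes we have not proved this identity in general, and we do not claim it; parts (i), (iii) and (iv) of Theorem \ref{main} hold there without restriction.

\appendix
\section{Proofs of the lemmas in Section \ref{sec:back}}\label{app}

\begin{proof}[Proof of Lemma \ref{basic}]
(i) Symmetry and the triangle inequality are immediate. Linear functions with slope of $\ell_q$ norm $1$ give the lower bound, and $|\nabla_i\varphi|\le1$ gives the upper bound. Let $G'\subset G$ be the box spanned by $x$ and $y$. Restriction maps $\cL(G)$ into $\cL(G')$. Conversely, let $\Pi:G\to G'$ be the coordinatewise projection and let $\varphi\in\cL(G')$. Each $\nabla_i(\varphi\circ\Pi)(w)$ is either $0$ or $\nabla_i\varphi(\Pi w)$, so $\varphi\circ\Pi\in\cL(G)$. Thus $D(x,y)$ can be computed in $G'$, and it depends only on $y-x$.

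(ii) Clearly $T\ge0$. We prove $T(z)\ge T(z-e_j)$ for $z_j>0$ by induction on $|z|_1$. Suppose that $T(z)<T(z')$ with $z'=z-e_j$. Then $z'\neq0$, and the $j$th term of \eqref{T} at $z$ vanishes. For $i\ne j$ with $z_i>0$, the induction hypothesis gives
\[
T(z)-T(z-e_i)<T(z')-T(z'-e_i).
\]
At least one of the left-hand sides is positive. So the sum in \eqref{T} is strictly larger at $z'$ than at $z$, which is impossible.

Hence the numbers $g_i=T(z)-T(z-e_i)$, for $z_i>0$, are nonnegative and $|g|_q=1$. H\"older's inequality gives $\pi\cdot g\le|\pi|_p$, with equality when $\pi_i$ is proportional to $g_i^{q-1}$. This is \eqref{dp}.

(iii) Let $x\ne y$ and $\varphi\in\cL(G)$. For $\pi$ as in \eqref{dp} with $z=y-x$,
\[
\varphi(y)-\varphi(x)=\pi\cdot\nabla\varphi(x)+\sum_i\pi_i\big(\varphi(y)-\varphi(x+e_i)\big).
\]
Induction on $|y-x|_1$ gives $D(x,y)\le T(y-x)$. By (ii) and \eqref{T}, the function $\varphi(w)=-T((y-w)_+)$ belongs to $\cL(G)$, and it attains this bound.
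\end{proof}

\begin{proof}[Proof of Lemma \ref{ak}]
The series
\[
1-(1-s)^{1/p}=\frac sp+\frac{p-1}{2p^2}s^2+\cdots
\]
has nonnegative coefficients with sum $1$. On $[0,1]$ its value therefore lies between $s/p$ and $\frac sp(1+(p-1)s)\le s$, and the remainder after two terms is at most $s^3$. By \eqref{a}, $a_k-a_{k-1}=a_k(1-(1-p/a_k)^{1/p})$. Hence
\[
1\le a_k-a_{k-1}\le p,\qquad a_k-a_{k-1}=1+\frac{p-1}{2a_k}+O(a_k^{-2}).
\]
As $a_1=p$, the first relation gives $k+p-1\le a_k\le pk$. The second then gives $a_k=k+O(\log(1+k))$, so $1/a_k=1/k+O(k^{-2}\log(1+k))$. Summing the second relation once more gives the expansion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{moment}]
By \cite[Theorem 4]{Hoe}, the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Raising the fraction of marked cards to $1/s$ can only increase the $p$th moment. So we may assume that $X$ is binomial with parameters $n$ and $1/s$.

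The $j$th factorial moment of $X$ is at most $\mu^j$. For $\mu\le1$ this gives $\E X^p\le\E X^{\lceil p\rceil}\le C_p\mu$, which is the first case.

Let $\mu>1$. Rosenthal's inequality \cite{Ros} states that, for independent centered variables $\xi_i$ and $k>2$,
\[
\E\Big|\sum\xi_i\Big|^k\le C_k\Big(\sum\E|\xi_i|^k+\Big(\sum\E\xi_i^2\Big)^{k/2}\Big).
\]
For $u=X/\mu$ it gives $\E|u-1|^k\le C_k\mu^{-k/2}$. Also $\E u=1$ and $\E(u-1)^2=(1-1/s)/\mu$. The second case follows by taking expectations in
\[
u^p\le1+p(u-1)+\frac{p(p-1)}2(u-1)^2+C_p\big(|u-1|^3+|u-1|^{p+3}\big),\qquad u\ge0.\qedhere
\]
\end{proof}

\end{document}
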